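# Community Detection for Random Dot Product Graphs Whose Communities Are Touching Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized random dot product graphs in which each of a fixed number of communities occupies an unknown $m$-dimensional manifold of Hölder smoothness $\beta>1$. Away from their boundaries the manifolds may cross, touch, or wind around one another, provided that the fraction of a community within distance $e$ of another is $O(e^\gamma)$. Under regularity conditions, and in latent dimension at least $m+2$, we prove that uniformly consistent community detection is possible if and only if the expected degree diverges and $\beta\gamma>1$. It is then possible in polynomial time. We also determine the minimax misclassification rate up to a factor $n^{o(1)}$ when $1<\beta\gamma<m$, the degree is a power of $n$, no three communities come close to a common point, and the latent dimension is large enough in terms of $m$.

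## 1 Introduction

### 1.1 Research Goal

Koo [15] asked which latent structures in a random dot product graph permit consistent community detection. He proposed a model in which each community is a latent manifold, and showed that single linkage separates noiseless samples from curves that are a fixed distance apart. This leaves open what happens when the manifolds come arbitrarily close and only the graph is observed.

We answer this for the class in Definition 1, which assumes sampling densities bounded above and below, a well-conditioned latent second moment, and no contact along boundaries. Let $\Delta$ be the order of the expected degree, and put

$$\sigma=\Delta^{-1/2},\qquad J=\frac{m(\beta\gamma-1)}{m-1},\qquad h_*=\max\Big\{\sigma,\ (\sigma^4/n)^{1/(4\beta+m)},\ n^{-1/m}\Big\}. \tag{1}$$

When the constant defining the class is large enough, we prove the following.

1. In latent dimension $d\ge m+2$, the minimax misclassification rate tends to zero if and only if $\Delta\to\infty$ and $\beta\gamma>1$ (Theorem 3). The threshold depends on neither $m$ nor the number of communities.
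2. Suppose that $1<\beta\gamma<m$, $\Delta=n^\alpha$, $d\ge m+2+2^{m+1}$, and contacts are pairwise. Then the minimax rate is
$$n^{o(1)}\big(\sigma^\gamma+h_*^{J}\big),$$
and polynomial-time algorithms come arbitrarily close to its exponent (Theorems 2 and 4).

The term $\sigma^\gamma$ is incurred even if the manifolds are known. The term $h_*^J$ is the cost of not knowing them. Two communities can nearly touch along a thin closed wall, so that the data do not reveal which sheet inside continues which sheet outside. All enclosed vertices are then ambiguous, even those far from the other community. To keep such walls as small as possible, our algorithm follows two sheets through regions where their gap is far below the embedding noise $\sigma$.

### 1.2 Notation

Given $x_1,\dots,x_n\in\mathbb R^d$, the symmetric hollow adjacency matrix $A$ has independent entries $A_{ij}\sim\mathrm{Bernoulli}(\rho\,x_i^\top I_{p,q}x_j)$ for $i<j$. Here $I_{p,q}=\mathrm{diag}(I_p,-I_q)$, $p\ge1$, $p+q=d$, $\rho\in(0,1]$, and $\Delta=n\rho$. This is the generalized random dot product graph (GRDPG), and $q=0$ gives the RDPG.

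The loss of an estimate $\hat z$ of the labels $z\in[K]^n$ is the fraction of wrong labels, minimized over permutations of $[K]$. The minimax expected loss over a class $\mathcal C$ is $\mathcal R_n(\mathcal C)$.

Let $\Omega=[-1,1]^m$ and $\ell=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ bounds the derivatives of $f$ through order $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Constants $c,C$ and $o(\cdot)$ terms are uniform over the model class. "With high probability" (w.h.p.) means with probability $1-O(n^{-\gamma})$. Algorithms know $\rho$ and the fixed class parameters, and their running time is counted in real arithmetic.

## 2 Literature Review

### 2.1 Latent Structure in Random Dot Product Graphs

Spectral embedding recovers the latent positions of a GRDPG up to a linear map [21]. In the popularity adjusted block model the communities become subspaces [15, 16], and Dreveton et al. [13] studied the optimal error in that model. Athreya et al. [7] and Trosset and Priebe [23] studied inference on a latent manifold. Sanna Passino and Heard [22] gave a Bayesian method for communities on separate latent curves. We know of no earlier consistency threshold or minimax rate for graph communities on unknown manifolds that may touch.

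### 2.2 Manifold Clustering

The closest work concerns Euclidean data. Arias-Castro [4] and Arias-Castro, Chen, and Lerman [5] studied the separation needed between disjoint manifolds, and the latter paper also resolves special intersections of curves. Arias-Castro, Lerman, and Zhang [6] and García Trillos, He, and Li [14] handle intersections at a positive angle. Chen and Li [10] give minimax and spectral convergence rates when the intersections are smooth submanifolds.

We assume neither an angle nor any regularity of the contact set. We use only a margin condition, modelled on that of Mammen and Tsybakov [19].

### 2.3 Tools

Besides standard concentration and perturbation inequalities, we use three results.

* **Polynomial inequalities.** Let $P$ be a polynomial map of bounded degree on a ball $B$ of radius $r$. If $E\subset B$ occupies a fixed fraction of its volume, then $\sup_B|P|\le C\sup_E|P|$ (Remez; see [9]). Also $\sup_B\|DP\|\le Cr^{-1}\sup_B|P|$ (Markov).
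* **Grid isoperimetry** [8]. A nonempty set $X$ containing at most half of a cubical $m$-dimensional grid has at least $c|X|^{1-1/m}$ boundary edges.
* **Regularization** [18, Theorem 1.1]. Consider a graph on $n$ vertices with independent edges of probability at most $\rho$. For fixed $r\ge1$, with probability at least $1-n^{-r}$, deleting the edges at any set of at most $10/\rho$ vertices gives $\|A'-\mathbb EA\|\le C_r(\sqrt{n\rho}+\sqrt{d'})$, where $d'$ is the remaining maximum degree.

We also borrow the ideas of local polynomial fitting [1], isolating cuts [12], mixed membership sampling [3, 21], moment comparison for mixtures [11, 24], replicated measurements [17], and information percolation [2, 20].

## 3 Manifold Block Models

### 3.1 The Model

**Definition 1** (Manifold Block Model). *Fix $K\ge2$, $1\le m<d$, $\beta>1$, $\gamma>0$, and $L$. Draw $(z_i,t_i)$ i.i.d. from a density on $[K]\times\Omega$ with values in $[1/L,L]$. Put $x_i=f_{z_i}(t_i)$ and $M_k=f_k(\Omega)$. The class $\mathcal M$ consists of the models that satisfy, for all $k\ne l$:*

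* *(A1) $\|f_k\|_\beta\le L$ and $|f_k(t)-f_k(t')|\ge|t-t'|/L$.*
* *(A2) $\mathbb Ex_1x_1^\top\succeq I/L$, and $x^\top I_{p,q}x'\in[0,1]$ on $\bigcup_kM_k$.*
* *(A3) $\mathrm{dist}(f_k(\partial\Omega),M_l)\ge1/L$.*
* *(A4) $\mathrm{vol}\{t:\mathrm{dist}(f_k(t),M_l)\le e\}\le Le^\gamma$ for all $e>0$.*

*The subclass $\mathcal M_2$ has pairwise contacts: no ball of radius $1/L$ meets three manifolds. For $K=2$ the two classes coincide.*

A condition like (A3) is needed, since the junction of two segments laid end to end cannot be located.

**Example.** The curves $(t,\pm t^j)$ have margin exponent $\gamma=1/j$. Exchanging their halves at $t=0$ changes the communities but not the latent distribution. The exchanged curves are $\beta$-smooth exactly when $j\ge\beta$, that is, when $\beta\gamma\le1$.

### 3.2 From the Graph to a Point Cloud

We first construct several independent measurements of each latent position.

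**Lemma 1.** *Let $\Delta\to\infty$, and fix $S\subset[n]$ of size $\lceil3n/4\rceil$. Vectors $y_i^{(0)},\dots,y_i^{(2\ell)}$, $i\in S$, can be computed in polynomial time so that w.h.p. the following hold, conditionally on the latent variables and edges within $S^c$.*

*(a) The tuples $(z_i,t_i,y_i^{(0)},\dots,y_i^{(2\ell)})$ are i.i.d. Given $(z_i,t_i)$, the $y_i^{(r)}$ are independent with means $B_rx_i$, where $\|B_r\|+\|B_r^{-1}\|\le C$.*

*(b) $\mathbb P(|y_i^{(r)}-B_rx_i|>e\mid z_i,t_i)\le C\exp(-c\Delta\min(e,e^2))$.*

*(c) $\|B_r-B_0\|\le\sigma n^{-1/3}$.*

*Proof.* Take $2\ell+3$ disjoint groups of size $n'\asymp n$ in $S^c$. In group $r\in\{0,\dots,2\ell+1\}$, form the induced graph and delete the edges at vertices of degree above $16n'\rho$.

If there were $k=\lceil1/\rho\rceil$ such vertices, they would meet at least $8kn'\rho$ edges. By Chernoff's bound this has probability at most $2^{n'}e^{-8n'}$. Regularization therefore gives $\|A'-\rho XI_{p,q}X^\top\|\le C\sqrt\Delta$ w.h.p., where $X$ holds the group's latent positions.

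By (A2), the $d$ nonzero eigenvalues of $\rho XI_{p,q}X^\top$ have modulus at least $c\Delta$ w.h.p. Take the $d$ eigenvectors of $A'$ with eigenvalues of largest modulus, multiply by $\sqrt{n'}$, and project each row onto a sufficiently large fixed ball. By the Davis–Kahan theorem, the resulting rows satisfy $\frac1{n'}\sum_j|\hat x_j-Mx_j|^2\le C\sigma^2$ for some $M$ with $\|M\|+\|M^{-1}\|\le C$. For $i$ outside the group, define

$$y_i^{(r)}=\frac1{n'\rho}\sum_jA_{ij}\hat x_j,\qquad B_r=\frac1{n'}\sum_j\hat x_jx_j^\top I_{p,q}.$$

This gives (a), and Bernstein's inequality gives (b).

On the remaining group, let $\hat C_r$ be the average of $y_i^{(r)}(y_i^{(2\ell+1)})^\top$, and let $\hat\Sigma$ be the average of $x_ix_i^\top$. Given the latent positions, the centered summands are independent and have every fixed $L^j$ norm $O(\sigma)$. Rosenthal's inequality gives

$$\hat C_r=B_r\hat\Sigma B_{2\ell+1}^\top+o(\sigma n^{-1/3})\quad\text{w.h.p.}$$

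Replacing $y_i^{(r)}$ by $\hat C_0\hat C_r^{-1}y_i^{(r)}$ gives (c) and preserves (a) and (b). □

In §§3.3–3.4 we condition as in Lemma 1, write $y_i=y_i^{(0)}$, and replace $f_k,x_i$ by $B_0f_k,B_0x_i$. The geometric assumptions persist with a larger $L$.

It suffices to label $S$. Indeed, we can run the procedure on two such sets that cover $[n]$ and align the outputs on their overlap. W.h.p. each community has $cn$ vertices in the overlap, so the alignment is correct whenever both losses are below a small constant. The combined loss is thus at most $C$ times their sum.

### 3.3 Patch Linkage

Choose a scale $h\to0$ and a tolerance $\varepsilon$ with

$$N:=nh^m\ge\log^2n,\qquad \delta:=h^\beta\le\varepsilon=o(h),\qquad \varepsilon\ge\sigma\log\Delta. \tag{2}$$

**Definition 2** (Patch). *A patch $\Gamma=(a,O,P)$ consists of an origin $a$, an orthogonal matrix $O$, and a polynomial $P:\mathbb R^m\to\mathbb R^{d-m}$ with terms of degrees $2,\dots,\ell$ and coefficients bounded by a large constant. It defines coordinates $(s,v)=O^\top(x-a)$ and a residual $r_\Gamma(x)=v-P(s)$. The patch fits $M_k$ within $e$ if $M_k$ meets $B(a,40h)$ and $|r_\Gamma|\le e$ on $M_k\cap B(a,50h)$.*

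We restrict the parameters to a $\delta$-net of a bounded set, so there are polynomially many patches.

**Lemma 2.** *Fix $\Lambda\ge50$, on which constants may depend, and let $\delta\le e=o(h)$.*

*(a) For each $x\in M_k$, some patch with $|a-x|\le\delta$ fits $M_k$ within $C\delta$.*

*(b) Suppose that $|r_\Gamma\circ f_k|\le e$ on a subset of $f_k^{-1}(B(a,\Lambda h))$ of volume at least $h^m/\Lambda$. Then $|r_\Gamma|\le Ce$ on $M_k\cap B(a,\Lambda h)$. On that set $|v-Q_k(s)|\le C\delta$ for a polynomial $Q_k$ of degree at most $\ell$ with bounded coefficients, and $|Q_k-P|\le Ce$ for $|s|\le\Lambda h$.*

*(c) Suppose also that another manifold meets $B(a,\Lambda h)$. Then $M_k\cap\{|s|,|v|\le\Lambda h\}$ is the graph of a function $g_k$ on all of $\{|s|\le\Lambda h\}$, with $|g_k-Q_k|\le C\delta$ and $\|Dg_k\|=o(1)$.*

*Proof.* Choose $t_0$ with $f_k(t_0)=x$ in (a), or with $f_k(t_0)\in B(a,\Lambda h)$ in (b). Let $\tilde f$ be the Taylor polynomial of $f_k$ at $t_0$ of degree $\ell$. By (A1), all relevant parameters lie within $O(h)$ of $t_0$. There $|f_k-\tilde f|\le C\delta$ and $\|Df_k-D\tilde f\|\le C\delta/h$. The least singular value of $D\tilde f(t_0)$ is at least $1/L$.

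For (a), the inverse function theorem represents the image of $\tilde f$ near $x$ as a graph over its tangent plane, with bounded derivatives of each order. Truncate that graph at degree $\ell$ and round to the net.

For (b), $r_\Gamma\circ\tilde f$ is a polynomial of bounded degree. By the Remez inequality it is $O(e)$ on any ball of radius $O(h)$ about $t_0$, and by Markov's inequality its derivative there is $o(1)$. Since $DP=O(h)$, the $v$-component of $D\tilde f$ is $o(1)$. The $s$-component therefore has a bounded inverse, and the image of $\tilde f$ is a smooth graph over $s$. Take $Q_k$ to be the Taylor polynomial of this graph.

For (c), (A3) places $t_0$ at distance at least $c$ from $\partial\Omega$. We may therefore invert the $s$-component of $f_k$ itself, whose derivative varies by $o(1)$ on the relevant ball. The bounds follow from the argument for (b), with $2\Lambda$ in place of $\Lambda$. □

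The *cells* are the points $w$ of $(h/\sqrt d)\mathbb Z^d$ in a large fixed ball. Distinct cells are *neighbors* if $|w-w'|\le6h$. Put $U(w,w')=B(w,4h)\cup B(w',4h)$. A patch *at* $w$ is one with origin in $B(w,2h)$.

Suppose that, for each cell in a set $\mathcal B$, some patch at that cell exhibits two manifolds as graphs as in Lemma 2(c), with $|g_k-g_l|\le e$ on $\{|s|\le h\}$. Each such cell contributes volume $ch^m$ to a set in (A4), and these contributions have bounded overlap. Hence

$$|\mathcal B|\le Ce^\gamma h^{-m}. \tag{3}$$

We use two consequences of Chernoff's bound, both valid w.h.p.

* For every set $E\subset[K]\times\Omega$ in a fixed family of polynomial size, the number of samples in $E$ is between $cn\,\mathrm{vol}(E)-o(N)$ and $Cn\,\mathrm{vol}(E)+o(N)$. We apply this to sets defined by patch residuals and by balls with centers in a fine net.
* Call $i$ an *outlier* if $|y_i-x_i|>\varepsilon$. This has probability at most $Ce^{-c\log^2\Delta}$, which is smaller than any power of $\sigma$. Since $h\ge\sigma$, there are $o(N)$ outliers in total.

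---

**Algorithm 1:** Patch Linkage.

**Data:** Points $y_i$, scales $h,\varepsilon$, number of communities $K$.

**Result:** Labels for $S$.

1. Call a patch at $w$ *supported* if at least $c_0N$ points $y_i\in B(w,2h)$ have residual at most $C_1\varepsilon$ in norm.
2. Say that supported patches at equal or neighboring cells $w,w'$ *agree* if at least $c_0N$ points $y_i\in U(w,w')$ have both residuals at most $C_2\varepsilon$ in norm.
3. At each cell, greedily select a maximal list of supported patches of which no two agree, stopping at $K$. These are the nodes of a graph $\mathcal G$. Join agreeing nodes in neighboring cells.
4. A *seed* is a ball of radius $c_1/h$ in $\mathcal G$ with at least $c_2h^{-m}$ nodes. For every $K$-tuple of disjoint seeds and every $j$, use a minimum cut to find a set $W_j$ of least edge boundary that contains seed $j$ and avoids the others. Keep the tuple with the least total boundary. Give output label $j$ to nodes that lie only in $W_j$.
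5. Find the cell nearest to $y_i$. Give $i$ the output label of the patch there with the smallest residual at $y_i$. Resolve undefined cases arbitrarily.

---

The constants are chosen in the proofs below. All steps take polynomial time.

**Definition 3** (Faithful Graph). *Let $\mathcal G$ have at most $K$ nodes per cell, with edges only between neighboring cells. Let $\mathcal B$ be a set of cells, each within $O(h)$ of two manifolds. We call $\mathcal G$ faithful outside $\mathcal B$ if the nodes in the other cells have true labels such that:*

* *(F1) Labels within a cell are distinct. Label $k$ occurs at $w$ if $M_k$ meets $B(w,h)$, and only if $M_k$ meets $B(w,3h)$.*
* *(F2) Labelled nodes in neighboring cells are adjacent exactly when their labels are equal.*

Call a cell *tight* if some patch at it fits two manifolds within $C_3\varepsilon$.

**Lemma 3.** *W.h.p., $\mathcal G$ is faithful outside the tight cells.*

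*Proof.* If $M_k$ meets $B(w,h)$, the patch of Lemma 2(a) is supported, for $c_0$ small and $C_1$ large. Conversely, a supported patch is supported by at least $cN$ non-outliers from some community $k$. The sampling bounds and Lemma 2(b) show that it fits $M_k$ within $C\varepsilon$, and that $M_k$ meets $B(w,3h)$. In a cell that is not tight, $k$ is unique, and we take it as the true label.

Two patches with true label $k$ both have residual $O(\varepsilon)$ at $cN$ points from community $k$ in $B(w,4h)$. So they agree, for $C_2$ large. Conversely, if two patches agree, Lemma 2(b) shows that both fit a common manifold within $C_3\varepsilon$, for $C_3$ large. If neither cell is tight, their true labels coincide. This proves (F2), and (F1) follows from the greedy selection. □

Edges at cells of $\mathcal B$ may join different communities, so connected components would fail. Minimum cuts limit the effect of these edges.

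**Lemma 4.** *Suppose that $\mathcal G$ is faithful outside a set of $b=o(h^{1-m})$ cells. Up to a permutation, Step 4 recovers all but $Cb^{m/(m-1)}$ true labels. For $m=1$, eventually $b=0$ and all true labels are recovered.*

*Proof.* The graph has bounded degree. Let $V_k$ be the set of nodes with true label $k$. Put a grid of mesh $ch$ on $\Omega$, and let $\phi_k(t)$ be the node of $V_k$ in the cell nearest to $f_k(t)$. By (A1), (F1), and (F2), this map is defined at all but $O(b)$ grid points and has fibers of bounded size. It sends adjacent points to equal or adjacent nodes. All but $O(b)$ nodes of $V_k$ are in its image or adjacent to it.

Let $W$ be a node set with $O(b)$ boundary edges. Then $\phi_k^{-1}(W)$ has $O(b)$ boundary edges in the grid. Grid isoperimetry, transferred back through $\phi_k$, gives

$$\min\{|V_k\cap W|,\ |V_k\setminus W|\}\le Cb^{m/(m-1)}=o(h^{-m}). \tag{4}$$

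When $b=0$, the left side is zero by connectivity.

Center one ball at $\phi_k(t^\circ)$ for each $k$, where $t^\circ$ is a corner of $\Omega$. For $c_1$ small, (A3) keeps these balls away from $\mathcal B$. The $k$th ball thus lies in $V_k$, and it is a seed for $c_2$ small. The set $V_k$ separates it from the other seeds and has $O(b)$ boundary edges. Consequently, every $W_j$ selected by the algorithm satisfies (4).

Selected seed $j$ contains $ch^{-m}$ nodes of some $V_{\pi(j)}$. By (4), $W_j$ contains almost all of $V_{\pi(j)}$ and almost none of $V_{\pi(j')}$ for $j'\ne j$. So $\pi$ is a permutation, and (4) bounds the errors. □

**Theorem 1** (Upper Bound for Arbitrary Contacts). *Let $\beta\gamma>1$ and $\Delta\to\infty$. Suppose that*

$$\varepsilon=h^\beta\to0,\qquad \varepsilon\ge\max\{\sigma\log\Delta,\ (\log^2n/n)^{\beta/m}\}.$$

*Then Algorithm 1 has expected loss at most $C(\varepsilon^\gamma+h^J)$ uniformly over $\mathcal M$. For $m=1$ the second term is absent.*

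*Proof.* By (3), the number of tight cells is $b\le Ch^{\beta\gamma-m}$. This is $o(h^{1-m})$ because $\beta\gamma>1$. Each cell that is tight or contains a mislabelled node is nearest to $O(N)$ non-outliers. By Lemmas 3 and 4, these cells contribute loss at most $Ch^mb^{m/(m-1)}\le Ch^J$.

For any other non-outlier $i$, the nearest cell has a patch with true label $z_i$ and residual $O(\varepsilon)$ at $y_i$. If a patch with true label $l\ne z_i$ does at least as well, Lemma 2(c) gives $\mathrm{dist}(x_i,M_l)\le C\varepsilon$. By (A4), this has probability $O(\varepsilon^\gamma)$. Outliers and exceptional events contribute $O(\varepsilon^\gamma)$ as well. □

### 3.4 Linkage Below the Noise Level

Algorithm 1 loses track of two sheets once their gap falls below $\sigma$. We now estimate the direction of the gap from second moments. The unknown densities leave its length undetermined by these moments, but a constant-factor approximation will suffice.

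Work in $\mathcal M_2$ with $\Delta=n^\alpha$, $\alpha\in(0,1]$. Fix a small $\eta>0$ and set

$$\lambda=n^\eta,\quad h=\lambda^4h_*,\quad \delta=h^\beta,\quad \varepsilon=\sigma\lambda,\quad h'=h/\lambda,\quad N'=n(h')^m.$$

Assume for now that $\delta<\varepsilon$. Then (2) holds, and w.h.p. there are no outliers. From (1),

$$h'\ge\sigma\lambda^3,\qquad N'\ge1,\qquad N'\delta^4\ge\sigma^4\lambda^{16}. \tag{5}$$

In particular, $\delta\ge\sigma n^{-1/4}$.

Call $w$ *thin* if some patch $\Gamma$ at $w$ has $|r_\Gamma(y_i)|\le\sigma\lambda^2$ for every $y_i\in B(w,30h)$. Fix one such patch and use its coordinates. By the sampling bounds and Lemma 2(b), it fits every manifold meeting $B(w,29h)$ within $C\sigma\lambda^2$.

Call a thin cell *double* if two manifolds $M_k,M_l$ meet $B(w,29h)$. Both are then graphs, and both meet $B(w,3h)$. Define their gap by

$$G=g_l-g_k,\qquad \|G\|=\sup_{|s|\le20h}|G(s)|.$$

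On any ball $\{|s|\le Ch\}$, $G$ is within $O(\delta)$ of the polynomial $Q_l-Q_k$.

Let $s_0$ range over an $h'$-net of $\{|s|\le20h\}$, and $u$ over a $1/\lambda$-net of unit vectors in $\mathbb R^{d-m}$. Let $Q$ range over a $\delta$-net of the polynomials of degree at most $\ell$ with bounded coefficients and $|Q-P|\le\sigma\lambda^3$ on $\{|s|\le25h\}$.

In each monomial of $v-Q(s)$, evaluate each factor at a different one of $y_i^{(1)},\dots,y_i^{(\ell)}$. Call the result $\hat r_i$. Define $\hat r_i'$ in the same way from $y_i^{(\ell+1)},\dots,y_i^{(2\ell)}$. Put

$$Z(s_0,u,Q)=\frac1{N'}\sum_{i\in S}\mathbf 1\{|s(y_i)-s_0|\le2h',\ |v(y_i)|\le h\}\,\langle u,\hat r_i\rangle\langle u,\hat r_i'\rangle,$$

$$\tau(s_0,u)=\big(\min_QZ(s_0,u,Q)\big)_+^{1/2},\qquad \bar\tau=\max_{s_0,u}\tau(s_0,u).$$

**Lemma 5.** *W.h.p., $\bar\tau\le C\delta$ in every thin cell that is not double. In every double cell,*

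$$C_4^{-1}|\langle u,G(s_0)\rangle|-E\ \le\ \tau(s_0,u)\ \le\ C_4|\langle u,G(s_0)\rangle|+E, \tag{6}$$

*where $E=C(\delta+\|G\|/\lambda)$. In particular, $\bar\tau+\delta\asymp\|G\|+\delta$.*

*Proof.* Fix a cell, a patch with the fitting property above, and $(s_0,u,Q)$. Given $x_i$, the three factors in a summand of $Z$ are independent. By Lemma 1, both $\hat r_i$ and $\hat r_i'$ have mean $v-Q(s)+O(\delta)$, evaluated at $x_i$. Their fluctuations are $O(\sigma)$ in every fixed $L^j$ norm.

The indicator has conditional mean at least $1/2$ on the nearby manifolds where $|s-s_0|\le h'$. Its conditional mean is smaller than any power of $n$ outside $\{|s-s_0|\le3h',\ |v|\le2h\}$. Each summand therefore has $j$th absolute moment at most $C_j(h')^m(\sigma\lambda^3)^{2j}$. Rosenthal's inequality and (5) give

$$|Z-\mathbb EZ|\le\sigma^2\lambda^7/\sqrt{N'}\le\delta^2$$

with probability $1-O(\lambda^{-j})$ for every $j\ge2$. A union bound makes this simultaneous over all choices.

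If at most one manifold $M_k$ is present, take $Q$ next to $Q_k$, or any $Q$ if none is present. This gives $\tau\le C\delta$.

In a double cell, Markov's inequality shows that $G$ varies by at most $E$ over $\{|s-s_0|\le3h'\}$. Taking $Q$ next to $Q_k$ gives the upper bound in (6). For the lower bound, both sheets have density bounded below in the coordinate $s$, and every $Q$ satisfies

$$\langle u,g_k-Q\rangle^2+\langle u,g_l-Q\rangle^2\ge\tfrac12\langle u,G\rangle^2 .$$

Integrate this over $\{|s-s_0|\le h'\}$. □

Estimate (6) contains no signs. The next lemma recovers them, even where the sheets cross.

**Lemma 6.** *Let $F_n,\hat F_n$ be polynomial maps of bounded degree on the unit ball, with $\sup|F_n|=1$. Suppose that, uniformly in $s$ and unit $u$,*

$$C^{-1}|\langle u,F_n(s)\rangle|-o(1)\le|\langle u,\hat F_n(s)\rangle|\le C|\langle u,F_n(s)\rangle|+o(1).$$

*Then $\pm\hat F_n=\theta_nF_n+o(1)$ uniformly, for a sign that does not depend on $s$ and a function $\theta_n$ with values in $[1/C,C]$.*

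*Proof.* By compactness, it suffices to treat subsequential limits $F,\hat F$, for which the inequalities hold without error. Taking $u\perp F(s)$ shows that $\hat F=\theta F$, and then $1/C\le|\theta|\le C$ wherever $F\ne0$.

On a segment joining two points where $F\ne0$, the function $\theta=\langle F,\hat F\rangle/|F|^2$ is a bounded rational function of one variable. It extends continuously and stays away from zero, so its sign is constant. □

---

**Algorithm 2:** Gap Linkage.

**Data:** The measurements of Lemma 1, $\eta$, and $K$.

**Result:** Labels for $S$.

1. Run Steps 1–3 of Algorithm 1. Attach the vector field $V(x)=O(0,r_\Gamma(x))$ to each patch node, where $O$ is its frame.
2. Call a thin cell *split* if $\bar\tau>\lambda\delta$. In each split cell, search a $\delta$-net of polynomials of degree at most $\ell$ with bounded coefficients for a $\hat G$ that satisfies (6) with $G=\hat G$ and $E=\bar\tau/\sqrt\lambda$.
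3. Replace the nodes of each split cell by two nodes with fields $V(x)=\pm O(0,\hat G(s(x)))$.
4. If at least one of two neighboring cells $w,w'$ is split, join a node of one to a node of the other exactly when their fields satisfy
$$\sum_{y_i\in U(w,w')}\langle V(y_i),V'(y_i)\rangle>0.$$
5. Run Steps 4–5 of Algorithm 1. Label vertices whose nearest cell is split arbitrarily.

---

**Lemma 7.** *W.h.p., the new graph is faithful outside the set $\mathcal B$ of double cells that are not split. Moreover, $|\mathcal B|\le C(\lambda\delta)^\gamma h^{-m}$.*

*Proof.* Cells in $\mathcal B$ have $\|G\|\le C\lambda\delta$ by Lemma 5, so (3) gives the count. Since contacts are pairwise, every tight cell is thin and double. Lemma 3 therefore covers the patch nodes outside $\mathcal B$ and the edges between them.

*Labels in a split cell.* By Lemma 5, a split cell is double and has $\delta\le C\|G\|/\lambda$. A net point next to $Q_l-Q_k$ is thus feasible in Step 2.

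For any feasible $\hat G$, Markov's inequality extends the comparison with $G$ from the nets to all $u$ and all $|s|\le20h$, with error $o(\|G\|)$. After rescaling, Lemma 6 gives

$$\pm\hat G=\theta G+o(\|G\|),\qquad c\le\theta\le C.$$

Give true label $k$ to the node whose field points from $M_k$ to $M_l$, and label $l$ to the other. This proves (F1).

*Edges at a split cell $w$.* For $x\in M_k\cup M_l$ within $O(h)$ of $w$, let $\mathbf n(x)$ be a shortest vector from $x$ to the other manifold. Put $\omega_k=\mathbf n$ on $M_k$ and $\omega_k=-\mathbf n$ on $M_l$, and let $\omega_l=-\omega_k$.

For a graph of slope $o(1)$, the vertical displacement to it and the shortest displacement to it agree up to relative error $o(1)$. Hence a split node with true label $j$, at $w$ or at a neighbor $w'$, satisfies

$$V(y_i)=\theta_i\,\omega_j(x_i)+o(\|G\|),\qquad y_i\in U(w,w'), \tag{7}$$

with $c\le\theta_i\le C$. Here the gap norms of neighboring split cells are comparable by the Remez inequality, and replacing $x_i$ by $y_i$ costs $O(\|G\|\varepsilon/h)$.

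Now let $w'\notin\mathcal B$ be a neighbor that is not split. Both manifolds meet $B(w',9h)$, so $w'$ cannot be thin. A patch node at $w'$ has true label $j\in\{k,l\}$. Its residual is at most $C(\varepsilon+\|G\|)$ at every $y_i\in B(w',30h)$. Since $w'$ is not thin, this bound exceeds $\lambda\varepsilon$, which forces $\varepsilon=o(\|G\|)$. By Lemma 2(c), the patch's field also satisfies (7), with $\theta_i=0$ if $z_i=j$ and $\theta_i=1$ otherwise.

In both cases, the sum in Step 4 equals

$$\pm\sum_i\theta_i\theta_i'|\mathbf n(x_i)|^2+o(N\|G\|^2),$$

with a plus sign exactly when the true labels agree. By the polynomial inequalities, $|G|\ge c\|G\|$ on some ball of radius $ch$ centered in $\{|s|\le h\}$. Each manifold supplies $cN$ points over this ball. The main term is therefore at least $cN\|G\|^2$ in magnitude, which proves (F2). □

**Theorem 2** (Upper Bound for Pairwise Contacts). *Let $1<\beta\gamma<m$ and $\Delta=n^\alpha$ with $\alpha\in(0,1]$. For every $\zeta>0$, a polynomial-time algorithm has expected loss $O\big(n^\zeta(\sigma^\gamma+h_*^J)\big)$ uniformly over $\mathcal M_2$.*

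*Proof.* If $\delta\ge\sigma\lambda$, apply Theorem 1 with tolerance $\delta$. Since $J\le\beta\gamma$, the expected loss is $O(h^J)$.

Otherwise use Algorithm 2. Lemma 7 gives $b\le C\lambda^\gamma h^{\beta\gamma-m}$, which is $o(h^{1-m})$ for small $\eta$. Vertices whose nearest cell is split lie within $C\sigma\lambda^2$ of another manifold. The proof of Theorem 1 now bounds the expected loss by

$$C\big((\sigma\lambda^2)^\gamma+h^mb^{m/(m-1)}\big)\le\lambda^{C}(\sigma^\gamma+h_*^J).$$

The exponent of $\lambda$ does not depend on $\eta$, so we may take $\eta$ small. □

### 3.5 Lower Bounds

Let $d\ge m+2$, and let $g:\Omega\to\mathbb R^{d-m-1}$ satisfy $\|g\|_\beta\le C$. Put $\psi(t)=(t_1^2,\dots,t_1^{d-m})$ and

$$f_{1,2}(t)=\big(2^{-1/2},\ \kappa t,\ \kappa(\psi(t)\pm g(t))\big). \tag{8}$$

For $k\ge3$, replace $\pm g$ by constant vectors far from each other and from the range of $\pm g$. Sample $(z,t)$ uniformly.

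Fix a small regular simplex centered at $(2^{-1/2},0,\dots,0)$ in the hyperplane with first coordinate $2^{-1/2}$. All $I_{p,q}$-products of its vertices lie in $[0,1]$. Choose the constant $\kappa$ so small that every latent position has barycentric coordinates at least $1/(2d)$.

For $L$ large, (A1) and (A2) hold; the latter uses the linear independence of the coordinates of $(1,t,\psi(t))$. Contacts are pairwise, and

$$\mathrm{dist}(f_1(t),M_2)\asymp\mathrm{dist}(f_2(t),M_1)\asymp|g(t)|.$$

The model is therefore in $\mathcal M_2$ provided that

$$|g|\ge c\ \text{ on }\partial\Omega,\qquad \mathrm{vol}\{|g|\le e\}\le Ce^\gamma\ \text{ for all }e>0. \tag{9}$$

Below, $L_0$ depends only on $K,m,d,\beta,\gamma$.

#### 3.5.1 The Consistency Threshold

**Theorem 3** (Consistency Threshold). *Let $d\ge m+2$ and $L\ge L_0$. Then $\mathcal R_n(\mathcal M)\to0$ if and only if $\Delta\to\infty$ and $\beta\gamma>1$. In that case a polynomial-time algorithm is uniformly consistent.*

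*Proof.* Sufficiency is Theorem 1. If $\beta\gamma\le1$, let $g$ have the single nonzero coordinate

$$(|t|-\tfrac12)_+^\beta+\vartheta\,(\tfrac14-|t|^2)_+^\beta,\qquad \vartheta=\pm1.$$

Its sublevel sets have volume $O(e^{1/\beta})$, so (9) holds. Both values of $\vartheta$ give the same latent distribution. We can thus couple the models to have the same graph, with labels 1 and 2 exchanged exactly where $|t_i|<1/2$. With probability tending to one, the loss between these two labelings is at least $c$. The triangle inequality gives $\mathcal R_n\ge c'$.

If $\Delta$ is bounded along a subsequence, take $g$ constant and nonzero. Generate $A$ by thinning an independent Erdős–Rényi graph $G(n,\rho)$. With probability tending to one, that graph has $cn$ isolated vertices. Their labels are uniform and independent of $A$, so the risk stays bounded away from zero. □

#### 3.5.2 The Minimax Exponent

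We next compare the graph with a model that has independent observations. Let $\mathsf P_x$ be the law of $T=\lceil2\Delta\rceil$ independent random vertices of the simplex, each with mean $x$. Write $\mathsf P_\mu=\int\mathsf P_x\,d\mu$. Given the latent positions, draw $Y_i\sim\mathsf P_{x_i}$ independently.

**Lemma 8.** *(a) The graph can be simulated from $Y_1,\dots,Y_n$, except on an event of probability at most $ne^{-\Delta/3}$.*

*(b) If $x_0$ has barycentric coordinates at least $1/(2d)$, then for probability measures $\mu,\mu'$ on the simplex,*

$$\Big\|\frac{d\mathsf P_\mu-d\mathsf P_{\mu'}}{d\mathsf P_{x_0}}\Big\|_{L^2(\mathsf P_{x_0})}^2\le\sum_{j\ge1}\frac{(CT)^j}{j!}\Big\|\int(x-x_0)^{\otimes j}\,d(\mu-\mu')\Big\|^2. \tag{10}$$

*Proof.* (a) Draw $G(n,\rho)$. Its degrees are at most $T$ outside an event of the stated probability. For each edge $ij$, take unused entries $U,U'$ of $Y_i,Y_j$, and keep the edge with probability $U^\top I_{p,q}U'$. The edges are then kept independently with probabilities $x_i^\top I_{p,q}x_j$.

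(b) Barycentric coordinates are affine. Hence $d\mathsf P_x/d\mathsf P_{x_0}=\prod_{r\le T}(1+\langle x-x_0,\zeta_r\rangle)$, where the $\zeta_r$ are independent, bounded, and centered under $\mathsf P_{x_0}$. Expand the product and integrate. Terms indexed by different subsets of $[T]$ are orthogonal, and there are at most $T^j/j!$ subsets of size $j$. □

In the next two proofs we reveal the labels outside a set of expected size $o(n)$. We may then ignore the permutation in the loss. To see this, align $\hat z$ with the revealed labels. Outside an exponentially unlikely event, either this alignment is optimal, or the loss already exceeds the fraction of unrevealed vertices.

**Lemma 9.** *Let $\Delta=n^\alpha$, $d\ge m+2$, and $L\ge L_0$. Suppose that $\beta\gamma<m$, or that $m=1$ and $1/\gamma$ is an integer. Then $\mathcal R_n(\mathcal M_2)\ge c\sigma^\gamma$, even if the manifolds are known.*

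*Proof.* Let the single nonzero coordinate of $g$ be $|t|^{m/\gamma}$ in the first case and $t^{1/\gamma}$ in the second. Then $\|g\|_\beta\le C$ and (9) holds.

Reveal all $t_i$, the set $S_0=\{i:z_i\le2,\ |g(t_i)|\le c\sigma\}$, and the labels outside $S_0$. We have $\mathbb E|S_0|\asymp n\sigma^\gamma$. For $i\in S_0$, (10) bounds the total variation distance between the two possible laws of $Y_i$ by $1/2$. The observations are independent, so each such vertex is misclassified with probability at least $1/4$. Apply Lemma 8(a). □

**Theorem 4** (Minimax Exponent). *Let $1<\beta\gamma<m$, $\Delta=n^\alpha$ with $\alpha\in(0,1]$, $d\ge m+2+2^{m+1}$, and $L\ge L_0$. Then*

$$\mathcal R_n(\mathcal M_2)=n^{o(1)}\big(\sigma^\gamma+h_*^J\big).$$

*Proof.* By Theorem 2 and Lemma 9, it remains to prove $\mathcal R_n\ge n^{-o(1)}h_*^J$. Fix a small $\eta>0$ and redefine the scales by

$$\lambda=n^\eta,\quad H=h_*/\lambda,\quad h=H/\lambda,\quad \delta=h^\beta,\quad W=H\log n,\quad R^{m-1}W=h^{\beta\gamma}.$$

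Since $1<\beta\gamma<m$, for small $\eta$ we have $W\le R\to0$ and $R^m\ge\lambda^{-C}h_*^J$. We will hide the labels in a ball of radius $R$ behind a wall of width $W$.

*Step 1: the construction.* Call $\nu\in H\mathbb Z^m$ *inner* if $|\nu|\le R+\sqrt mH$, *outer* if $|\nu|\ge R+W-\sqrt mH$, and *free* otherwise. Draw a uniform sign $\vartheta$. Set $\xi_\nu=\vartheta$ at inner points and $\xi_\nu=1$ at outer points. At free points, let the $\xi_\nu$ be independent uniform signs.

Let $[\nu]\in\{0,1\}^m$ be the parity class of $\nu/H$. Index the standard basis $\mathbf e_{[\nu]}$ of $\mathbb C^{2^m}$ by these classes, and fix rationally independent real numbers $\omega_{[\nu]}$. Let $\varphi$ be smooth, compactly supported in $(-1,1)^m$, and equal to 1 on $[-\frac12,\frac12]^m$. In (8), take $g=(g^0,g^1)$, padded with zeros, where

$$g^0(t)=(|t|-R-W)_+^\beta+\vartheta R^\beta(1-|t|^2/R^2)_+^\beta,$$

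$$g^1(t)=\delta\sum_\nu\xi_\nu\,\varphi\Big(\frac{t-\nu}H\Big)\exp\Big(\mathrm i\,\omega_{[\nu]}\frac{t_1+\dots+t_m}h\Big)\mathbf e_{[\nu]}.$$

On a lattice cube only the corners contribute to $g^1$, and they have distinct parities. Thus $\delta\le|g^1|\le C\delta$. In particular, the manifolds are disjoint.

We have $\|D^jg^1\|\le C_jh^{\beta-j}$. The first term of $g^0$ has $j$th derivatives $O((|t|-R-W)^{\beta-j})$ where it is nonzero, and the second is a rescaled fixed $\beta$-smooth function. Hence $\|g\|_\beta\le C$.

To check (9), note that $|g^0(t)|$ is at least the $\beta$th power of the distance from $t$ to the shell $\{R\le|t|\le R+W\}$. The set $\{|g|\le r^\beta\}$ is empty for $r<h$. For $h\le r\le1$, its volume is at most

$$C(R^{m-1}W+R^{m-1}r+r^m)\le C(h^{\beta\gamma}+h^{\beta\gamma-1}r+r^m)\le Cr^{\beta\gamma}.$$

So every choice of signs gives a model in $\mathcal M_2$, with constants independent of $\eta$.

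*Step 2: one cube carries little information.* A *wall cube* is a lattice cube with a free corner. It lies in the shell, where $g^0=0$. Let $\mathsf Q_\xi$ be the law of $Y_i$ given that $z_i\le2$ and that $t_i$ lies in this cube. It depends only on the corner signs, and $\mathsf Q_\xi=\mathsf Q_{-\xi}$.

Let $\chi$ be the largest squared Hellinger distance between two such laws for the same cube. We claim that

$$nH^m\chi\to0. \tag{11}$$

There is one case for each term in the definition of $h_*$.

*Case $h_*=n^{-1/m}$.* Use $\chi\le2$ and $nH^m=\lambda^{-m}$.

*Case $h_*^{m+4\beta}=\sigma^4/n$.* Given $t$, compare the equal mixture of $f_1(t)$ and $f_2(t)$ with the point mass at their midpoint. The first moments agree, so (10) bounds the squared Hellinger distance by $C(\delta/\sigma)^4$ when $\delta\le\sigma$. This bound is trivial otherwise. Convexity and the triangle inequality give $\chi\le C(\delta/\sigma)^4$, which implies (11).

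*Case $h_*=\sigma$.* The latent positions over the cube lie within $CH$ of a point $x_0$ that does not depend on the signs. Since $TH^2\le C\lambda^{-2}$, the terms of (10) with $j>j_0$ sum to $O(n^{-4})$ for a fixed $j_0=j_0(\eta)$.

Expand each moment of order at most $j_0$ into monomials in $t$, the coordinates of $g^1$, and their conjugates. Averaging over the two sheets removes the monomials of odd total degree in $g^1$ and $\overline{g^1}$. A remaining monomial depends on the signs only if it has odd degree at two distinct corners $\nu,\nu'$.

By rational independence, such a monomial oscillates at a nonzero frequency of order $1/h$ in every coordinate. Its amplitude is smooth at scale $H$ and contains the cutoffs of both $\nu$ and $\nu'$. The amplitude therefore vanishes near both faces of the cube perpendicular to a coordinate in which $\nu$ and $\nu'$ differ. Repeated integration by parts in that coordinate shows that the average of the monomial is $O((h/H)^D)=O(\lambda^{-D})$ for every $D$.

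The right side of (10) is thus $O(n^{-4})$. Squared Hellinger distance is at most $L^1$ distance, so $\chi=O(n^{-2})$. This proves (11).

*Step 3: information does not cross the wall.* Consider the vertices with $z_i\le2$ whose parameters lie in wall cubes. For these, reveal the cube along with $Y_i$. For every other vertex reveal $x_i$. Also reveal $z_i$ if $z_i\ge3$ or $|t_i|>R+W$.

On a cube with only inner corners, $g$ is $\vartheta$ times a fixed function. On a cube with only outer corners, $g$ is fixed. No cube has corners of both kinds. So only the observations $Y_i$ from wall cubes carry information about the signs.

Condition on the number $N_F$ of these vertices in each wall cube $F$. There are boundedly many possible laws $\mathsf Q_\xi^{\otimes N_F}$, with pairwise total variation distances at most $\sqrt{N_F\chi}$. They therefore share a common component of mass $1-p_F$, where $p_F\le C\sqrt{N_F\chi}$.

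Generate the data by declaring each cube *open* with probability $p_F$, independently of the other cubes and of the signs. Closed cubes use the common component. Open cubes use the remaining component, which is unchanged when all corner signs are reversed. Reveal which cubes are open.

The counts are multinomial, so $\mathbb E\prod_FN_F\le(nH^m)^j$ for any $j$ distinct cubes. By Jensen's inequality, these cubes are all open with probability at most $(C\sqrt{nH^m\chi})^j$.

A chain of open cubes, with consecutive cubes sharing a corner, needs at least $c\log n$ distinct cubes to connect an inner point to an outer point. By (11), the probability that such a chain exists is at most

$$CH^{-m}\big(C\sqrt{nH^m\chi}\big)^{c\log n}\to0.$$

The same bound holds conditionally on a given vertex having $z_i\le2$ and $|t_i|\le R$.

Suppose that there is no chain. Reverse $\vartheta$ and every free sign connected to an inner point through open cubes. Each open cube has all or none of its corner signs reversed, so this map preserves both the prior and the likelihood. The posterior law of $\vartheta$ is therefore uniform.

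Given $x_i$, the label of a vertex with $z_i\le2$ and $|t_i|\le R$ switches with $\vartheta$. Every estimator thus misclassifies it with probability at least $1/2-o(1)$. By Lemma 8(a),

$$\mathcal R_n(\mathcal M_2)\ge cR^m\ge cn^{-C\eta}h_*^J.$$

Since $\eta$ was arbitrary, the proof is complete. □

**Example** (Curves). Let $m=1$, $d\ge3$, $L\ge L_0$, $\Delta=n^\alpha$, and $\gamma=1/j$ for a positive integer $j$. If $j<\beta$, Theorem 1 and Lemma 9 give

$$c\,\Delta^{-1/(2j)}\le\mathcal R_n(\mathcal M)\le C\,\Delta^{-1/(2j)}(\log\Delta)^{1/j}.$$

Not knowing the curves then costs at most a logarithmic factor. If $j\ge\beta$, uniform consistency is impossible.

**Example** (Surfaces in a Dense Graph). Take $m=\beta=2$, $\alpha=1$, and $\frac12<\gamma<1$ in Theorem 4. Then $h_*=n^{-3/10}$, and

$$\mathcal R_n(\mathcal M_2)=n^{-\min\{\gamma/2,\ 3(2\gamma-1)/5\}+o(1)}.$$

The cost of not knowing the surfaces dominates when $\gamma<6/7$. Algorithm 2 follows gaps almost as small as $n^{-3/5}$, although the embedding noise is of order $n^{-1/2}$.

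## 4 Summary

For the manifold block models of Theorem 3, smoothness and margin determine whether community detection is possible, through the single condition $\beta\gamma>1$. Above this threshold any diverging degree suffices.

Under the further assumptions of Theorem 4, the minimax rate is $n^{o(1)}(\sigma^\gamma+h_*^J)$, and the scale $h_*$ has three regimes.

| Degree $\Delta=n^\alpha$ | Scale $h_*$ | What hides an exchange of sheets |
|---|---|---|
| $\alpha\le\frac{2}{4\beta+m-4}$ | $\sigma$ | The sheets wind faster than the noise can resolve |
| $\frac{2}{4\beta+m-4}\le\alpha\le\frac{2\beta}m$ | $(\sigma^4/n)^{1/(4\beta+m)}$ | The gap is too small for local second moments |
| $\alpha\ge\frac{2\beta}m$ | $n^{-1/m}$ | Most cubes in the wall contain no vertices |

We have not determined the exact exponent when three or more communities meet, or when $d<m+2+2^{m+1}$. Theorem 1 still gives an upper bound in both cases. The algorithms use known class parameters, and the degree of their polynomial running time depends on those parameters.
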